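# Three Points Separate the Notions of Feature Recovery in Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Laptev et al. (2026) make two central claims about nonnegative sparse reconstruction. The objective localizes near a true feature direction when that feature's singleton event dominates. In general, however, visibility, preference, encoder realizability, direction recovery and support recovery come apart. We give self-contained proofs of both claims at full strength. For the separations, one distribution on three collinear points replaces four separate models. It works at every sparsity weight, after rescaling, and gives an explicit encoder gap inside an actual sparse autoencoder. For localization, subtracting each sample's best possible score reduces the proof to one chain of inequalities and weakens the hypothesis. The original localization proof is already short, so the simplification there is small.

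## 1. Introduction

A sparse autoencoder (SAE) is useful for interpretability to the extent that its latents match the features behind the data (Bricken et al., 2023). The match can fail in several ways. The sparsity penalty rewards combinations of features (Till, 2024; Chanin et al., 2024), and a shallow encoder may be unable to compute the optimal code (O'Neill et al., 2025).

Laptev et al. (2026), cited below as [L], study these effects through the one-slot utility

$$\mathcal U_\lambda(v;R)=\tfrac12\,\mathbb E\big[(\langle v,R\rangle-\lambda)_+^2\big].$$

They label no single result as their main theorem, so we treat both halves of their thesis. The positive half is the recovery theorem [L, Theorem 4.1]. The negative half [L, Proposition C.1] is the chain displayed in their introduction and conclusion,

$$\text{visibility}\not\Rightarrow\text{preference}\not\Rightarrow\text{realizability}\not\Rightarrow\text{direction recovery}\not\Rightarrow\text{support recovery},$$

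together with the failure of support recovery to imply direction recovery.

This paper contributes:

- A one-line proof of the recovery theorem, with a smaller contamination term.
- One three-point distribution that witnesses all five separations. Four follow by evaluating a table, and the fifth by Jensen's inequality.
- A proof that no single witness inside an SAE can have fewer points or fewer features.

Section 2 fixes the model and Section 3 introduces the shortfall. Sections 4 and 5 state the two results. The appendix contains related work and complete proofs, which use no result of [L].

## 2. Positive latent-ray setup

We use the model of [L]. The activation is

$$x=\sum_{i=1}^F\alpha_iw_i\in\mathbb R^d,\qquad \alpha_i\ge0,\qquad \mathbb E\|x\|^2<\infty.$$

The coefficients are random. The *teachers* $w_i$ are fixed nonzero vectors on distinct rays, and $S=\{i:\alpha_i>0\}$ is the support.

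For a context set $B\subseteq\{1,\dots,F\}$, let $\pi_B$ be the orthogonal projection onto $\operatorname{span}\{w_i:i\in B\}^\perp$. Put $R_B=\pi_Bx$ and $\tilde w_i=\pi_Bw_i$. For $j\notin B$ with $\tilde w_j\neq0$, write

$$u_j=\frac{\tilde w_j}{\|\tilde w_j\|},\qquad \xi_j=\alpha_j\|\tilde w_j\|,\qquad E_j=\{S\setminus B=\{j\}\}.$$

On the singleton event $E_j$ we have $R_B=\xi_ju_j$. Teacher $j$ is *visible* if $R_B$ is a positive multiple of $u_j$ with positive probability.

## 3. How far is a direction from the best possible score?

Fix $\lambda\ge0$ and a square-integrable residual $R$. A *slot* consists of a unit decoder $v$ and a square-integrable gate $z\ge0$. Compared with the zero gate, it lowers the loss $\mathbb E[\frac12\|R-vz\|^2+\lambda z]$ by

$$\Gamma_\lambda(v,z;R)=\mathbb E\big[z(\langle v,R\rangle-\lambda)-\tfrac12z^2\big].$$

Maximizing this quadratic sample by sample gives the *oracle gate* $(\langle v,R\rangle-\lambda)_+$ and the value

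$$\mathcal U_\lambda(v;R)=\mathbb E\,\varphi(\langle v,R\rangle),\qquad \varphi(t):=\tfrac12(t-\lambda)_+^2.$$

A direction is *preferred* for $R$ if it maximizes $\mathcal U_\lambda(\cdot\,;R)$ over the unit sphere.

Since $\varphi$ is nondecreasing and $\langle v,R\rangle\le\|R\|$, the *shortfall*

$$\rho_v:=\varphi(\|R\|)-\varphi(\langle v,R\rangle)$$

satisfies

$$0\le\rho_v\le\varphi(\|R\|)\le\tfrac12\|R\|^2.\tag{1}$$

It vanishes when $R$ lies on the ray of $v$. Its first term does not depend on $v$, so the preferred directions are exactly the minimizers of $\mathbb E\rho_v$.

> Sparse coding minimizes a nonnegative cost, and a sample costs nothing when the decoder points at it.

## 4. When is the preferred direction close to a teacher?

Take $R=R_B$. The singleton margin and off-singleton load of [L] are

$$\Delta_j(\varepsilon)=\mathbb E\big[(\varphi(\xi_j)-\varphi(\xi_j\cos\varepsilon))\mathbf 1_{E_j}\big],\qquad C_j=\tfrac12\,\mathbb E\big[\|R_B\|^2\mathbf 1_{E_j^c}\big].$$

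**Theorem 4.1** (Localization). *We have $\mathbb E\rho_{u_j}\le C_j$. If $\varepsilon>0$ and $\Delta_j(\varepsilon)>\mathbb E\rho_{u_j}$, then every preferred direction $v$ satisfies $\angle(v,u_j)<\varepsilon$. In particular, this holds whenever $\Delta_j(\varepsilon)>C_j$.*

The last sentence is [L, Theorem 4.1]. The proof is in Appendix C.

The quantity $\mathbb E\rho_{u_j}$ depends only on $u_j$ and the law of $R_B$, with no reference to latent supports. It can be much smaller than $C_j$, because residuals below threshold contribute nothing and residuals nearly aligned with $u_j$ contribute little.

> A distant direction costs at least $\Delta_j(\varepsilon)$, while the teacher costs at most $C_j$.

## 5. Can one distribution break the whole chain?

We first define the remaining notions. Given an encoder input $\nu$, let $\mathcal A_\lambda(v;R,\nu)$ be the supremum of $\Gamma_\lambda(v,z;R)$ over affine-ReLU gates $z=(e^\top\nu+b)_+$. Call $v$ *realizable* if

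$$\mathcal A_\lambda(v;R,\nu)=\mathcal U_\lambda(v;R).$$

Since $\Gamma_\lambda$ is $L^2$-continuous in $z$, the oracle gate of a non-realizable direction is neither an affine-ReLU gate nor an $L^2$ limit of such gates.

For a fixed gate, $\Gamma_\lambda$ depends on $v$ only through $\langle v,\mu(z)\rangle$, where $\mu(z)=\mathbb E[Rz]$. If $\mu(z)\ne0$, the best decoder for that gate is therefore $\mu(z)/\|\mu(z)\|$. The gate *recovers the direction* of teacher $j$ if this fitted decoder is $u_j$. It *recovers the support* if $\{z>0\}=\{\alpha_j>0\}$ almost surely.

### 5.1. The three-point model

Let $w_1,w_2$ be the standard basis of $\mathbb R^2$, so that $\alpha_i=x_i$. Take $B=\varnothing$, $\nu=x$ and $m=(w_1+w_2)/\sqrt2$. For $0<p<\frac12$, Table 1 defines the law of $x$ and two SAE slots $(w_1,z_1)$ and $(w_2,z_2)$. Its last row is the leave-one-out residual seen by a third slot.

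*Table 1. The witness. The middle point is the mean of $x$.*

| $x$ | $(2,0)$ | $(1,1)$ | $(0,2)$ |
|---|---|---|---|
| probability | $p$ | $1-2p$ | $p$ |
| $z_1=(x_1-x_2-\lambda)_+$ | $2-\lambda$ | $0$ | $0$ |
| $z_2=(x_2-x_1-\lambda)_+$ | $0$ | $0$ | $2-\lambda$ |
| $R'=x-z_1w_1-z_2w_2$ | $\lambda w_1$ | $\sqrt2\,m$ | $\lambda w_2$ |

Here we assume $0\le\lambda<1$. This loses nothing: multiplying $x$, $\lambda$ and all gates by $c>0$ multiplies every gain by $c^2$, so a rescaled table covers any $\lambda\ge0$.

**Theorem 5.1** (One witness for five separations). *For all sufficiently small $p>0$, the following hold.*

*(a) Visibility without preference. Both teachers are visible, and neither is preferred for $x$.*

*(b) Preference without realizability. The unique preferred direction for $R'$ is $m$, and*
$$\mathcal A_\lambda(m;R',x)\le(1-2p)\,\mathcal U_\lambda(m;R')<\mathcal U_\lambda(m;R').$$

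*(c) Realizability without direction recovery. Preferred directions for $x$ exist. The oracle gate of each is exactly affine-ReLU and recovers neither teacher direction.*

*(d) Direction without support. For the residual $x$, the gate $z_1$ recovers the direction of teacher 1, but its recall $\mathbb P(z_1>0\mid\alpha_1>0)$ is only $p/(1-p)$.*

*(e) Support without direction. For the residual $x$, the gate $(x_1)_+$ recovers the support of teacher 1 but not its direction.*

These are the five assertions of [L, Proposition C.1]. As there, the recall in (d) can be made arbitrarily small.

### 5.2. The witness cannot be made smaller

**Proposition 5.2** (Minimality). *If $\nu$ takes at most two values and $R$ is a function of $\nu$, as every SAE leave-one-out residual is, then every direction is realizable. If there is only one teacher, then every gate with $\mathbb E[R_Bz]\ne0$ recovers its direction.*

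> Place a frequent mixed sample midway between two rare pure samples. The objective is drawn to the middle, but a ReLU cannot fire there without also firing at an end.

## 6. Conclusion

Each half of the thesis of [L] rests on one elementary fact. Localization follows from nonnegativity of the shortfall. The separations all occur when a co-activation sits at the midpoint of two singleton activations.

Our statements have the same scope as the originals. They concern population objectives and do not address training dynamics or finite samples. We do not reprove the other results of [L], such as those on splitting, residual paths or learned teacher geometry.

## References

Bach, F., Mairal, J., and Ponce, J. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

Bricken, T., et al. Towards monosemanticity: Decomposing language models with dictionary learning. *Transformer Circuits Thread*, 2023.

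Chanin, D., Wilken-Smith, J., Dulka, T., Bhatnagar, H., Golechha, S., and Bloom, J. A is for absorption: Studying feature splitting and absorption in sparse autoencoders. arXiv:2409.14507, 2024.

Dorrell, W. How optimality structures sparse dictionaries: Theory for interpreting SAE representations. arXiv:2606.02385, 2026.

Hindupur, S. S. R., Lubana, E. S., Fel, T., and Ba, D. Projecting assumptions: The duality between sparse autoencoders and concept geometry. arXiv:2503.01822, 2025.

[L] Laptev, D., Kurochkin, V., Gerasimov, G., Rusalev, T., Balagansky, N., and Gavrilov, D. Feature recovery requires structured event regimes in sparse reconstruction. *Mechanistic Interpretability Workshop at ICML*, 2026.

Lerman, G., McCoy, M., Tropp, J. A., and Zhang, T. Robust computation of linear models by convex relaxation. arXiv:1202.4044, 2012.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

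O'Neill, C., Gumran, A., and Klindt, D. Compute optimal inference and provable amortisation gap in sparse autoencoders. *ICML*, 2025.

Peng, K., Kleinberg, J., and Garg, N. A testable theory of atomic features. arXiv:2610.05794, 2026.

Till, D. Do sparse autoencoders find "true features"? *LessWrong*, 2024.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

## A. Appendix roadmap

Appendix B credits the ideas we use. Appendix C proves localization, and Appendix D proves the separations and their minimality. Appendix E compares each proof with the original.

## B. Related work

**The original proofs.** The only earlier proofs of these two statements that we know are those of [L]. Their localization proof compares a distant direction with the teacher, bounding the utility difference separately on $E_j$ and on its complement. We keep this comparison and reorganize it.

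Their separation proof uses four models: independent Bernoulli features (Proposition E.3), a scalar input with a quadratic residual, a one-feature model (Proposition J.1) and a two-feature model (Proposition J.2). Our parts (a) and (c) use their merging mechanism. Parts (d) and (e) use their idea of gating on a pure subset or on the whole support. What we add is the collinear placement, which makes the same distribution give (b).

**Excess loss and dominance.** Comparing a minimizer's excess loss with that of the truth is the standard "basic inequality" of M-estimation (van de Geer, 2000). Conditions that weigh inliers against outliers are familiar from robust subspace recovery (Lerman et al., 2012). For whole dictionaries under a hard sparsity constraint and regularity assumptions, Peng et al. (2026) prove recovery of features whose prevalence dominates a tail mass.

**Composed features.** The dictionary $(w_1,w_2,m)$ is the usual picture of a latent devoted to a feature combination (Till, 2024), and the missed activation in (d) is a form of absorption (Chanin et al., 2024). The ceiling $\varphi(\|R\|)$ is the gain from giving each sample its own atom. That solution is optimal for very wide dictionaries (Bach et al., 2008; Dorrell, 2026, Section 7).

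**Encoder limitations.** O'Neill et al. (2025) prove an amortization gap for one-layer encoders. Hindupur et al. (2025) relate encoder architecture to the regions on which a latent can fire. That a half-space cannot isolate a midpoint is a classical limitation of threshold units, of the kind studied by Minsky and Papert (1969). Part (b) is a quantitative form of it.

## C. Localization

### C.1. Proof of Theorem 4.1

For $\varepsilon>\pi$ the angular conclusion is automatic. Otherwise, a preferred direction $v$ with $\angle(v,u_j)\ge\varepsilon$ would give

$$\Delta_j(\varepsilon)\;\le\;\mathbb E\rho_v\;\le\;\mathbb E\rho_{u_j}\;\le\;C_j,\tag{2}$$

contrary to the hypothesis. The first inequality holds because $\rho_v\ge\varphi(\xi_j)-\varphi(\xi_j\cos\varepsilon)$ on $E_j$ and $\rho_v\ge0$ everywhere. The second is the optimality of $v$. The third, which does not involve $v$, follows from (1) because $\rho_{u_j}=0$ on $E_j$. ∎

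### C.2. The threshold-aware variant

In [L, Section F.1], the load $C_j$ is replaced by the supremum of $\mathbb E[\varphi(\langle v,R_B\rangle)\mathbf 1_{E_j^c}]$ over $\angle(v,u_j)\ge\varepsilon$. This version follows by keeping the term dropped in the first step of (2). For $v$ as above,

$$\Delta_j(\varepsilon)\le\mathbb E[\rho_v\mathbf 1_{E_j}]\le\mathbb E[(\rho_{u_j}-\rho_v)\mathbf 1_{E_j^c}]\le\mathbb E[\varphi(\langle v,R_B\rangle)\mathbf 1_{E_j^c}].$$

## D. The separation witness

### D.1. Proof of Theorem 5.1

Write $q=1-2p\in(0,1)$.

**(a)** Each teacher ray carries probability $p>0$. Since $\langle m,x\rangle=\sqrt2$ at all three points, as $p\to0$ we have

$$\mathcal U_\lambda(w_i;x)=p\,\varphi(2)+q\,\varphi(1)\;\longrightarrow\;\varphi(1)<\varphi(\sqrt2)=\mathcal U_\lambda(m;x).$$

So neither teacher is preferred once $p$ is small.

**(b)** At the endpoints $\|R'\|=\lambda$, so $\langle v,R'\rangle-\lambda\le0$ there for every unit $v$. Hence $\mathcal U_\lambda(v;R')=q\,\varphi(\sqrt2\langle v,m\rangle)$. Its unique maximizer is $m$, with value $qg^2/2$, where $g=\sqrt2-\lambda>0$.

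Let $z$ be an affine-ReLU of $x$, and let $t$ be its value at $(1,1)=\mathbb Ex$. Since $z^2$ is convex in $x$, Jensen's inequality gives $\mathbb Ez^2\ge t^2$. The endpoints contribute nonpositively to the linear term of $\Gamma_\lambda$, so

$$\Gamma_\lambda(m,z;R')\le qgt-\tfrac12t^2\le\tfrac12q^2g^2=q\,\mathcal U_\lambda(m;R').$$

**(c)** A preferred direction $v$ exists by compactness, and by (a) it is not a teacher direction. Its oracle gate $z=(v^\top x-\lambda)_+$ is affine-ReLU. The pair $(v,z)$ maximizes $\Gamma_\lambda$ jointly, with positive value. Thus $\mu(z)\ne0$, and the decoder fitted to $z$ is $v$ itself.

**(d)** The gate $z_1$ fires only at $(2,0)$, so $\mu(z_1)$ is a positive multiple of $w_1$. Teacher 1 is also active at $(1,1)$, so the recall is $p/(p+q)=p/(1-p)$.

**(e)** The gate $(x_1)_+$ equals $\alpha_1$, so its support is exact. Its moment is $2p\,(2,0)+q\,(1,1)$, whose second coordinate is $q>0$. ∎

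### D.2. Proof of Proposition 5.2

Any function on at most two points extends to an affine function. If its values are nonnegative, applying a ReLU leaves them unchanged. Every oracle gate is therefore affine-ReLU.

With one teacher, a nonzero moment has the form $\mathbb E[R_Bz]=\mathbb E[\alpha_1z]\,\tilde w_1$, which is a positive multiple of $\tilde w_1$. ∎

## E. Claim ledger

*Table 2. What is simplified, and by how much.*

| Claim | Proof in [L] | Proof here | Assessment |
|---|---|---|---|
| Localization | Bounds a utility difference on the singleton event and on its complement. | One chain for a nonnegative cost. | A small simplification using the same elementary facts, with a weaker hypothesis. |
| Five separations | Four models and three auxiliary propositions. | One law on three points, with no auxiliary results. | The main simplification. The witness has minimal size. |
| Encoder gap, within the five | A quadratic residual on an interval at $\lambda=0$. Non-realizability is left to the reader. | An SAE leave-one-out residual and Jensen's inequality. | Fully verified for every $\lambda\ge0$, with an explicit gap. |
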